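# Short Proofs of the Proximity and Local Exchange Theorems for Semistrictly Quasi M-convex and L-convex Functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** quasiconvex function, discrete optimization, proximity theorem, exchange property

**Abstract**

We give short, self-contained proofs of three theorems of Murota and Shioura, with the original hypotheses and bounds. Two are proximity theorems. They concern a function of $n$ integer variables that is either semistrictly quasi M-convex, or semistrictly quasi-submodular and invariant under adding the all-one vector. Each states that a local minimizer for step length $\alpha$ lies within $\ell_\infty$-distance $(n-1)(\alpha-1)$ of a global minimizer. The third states that, if the effective domain has a weak exchange property, then semistrict quasi M-convexity and its weak variant need only be checked at $\ell_1$-distance four.

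**Contents**

1. Introduction
2. Preliminaries on Quasi M-convexity/L-convexity
3. Local Exchange Properties of Quasi M-convex Functions
4. Minimization of Quasi M-convex Functions
5. Minimization of Quasi L-convex Functions

## 1 Introduction

A descent method compares function values and has no need to add them. This is why much of convex minimization extends to quasiconvex functions. Murota–Shioura [10] carried out the corresponding extension in discrete optimization. They replaced the inequalities defining M-convex and L-convex functions (see [9]) by conditions on the signs of two differences.

No single result of [10] is designated as its main theorem. We treat the two theorems on which its scaling algorithms rest, together with the theorem that has its longest proof.

- **Quasi M-proximity** [10, Th. 4.6]. Under the exchange condition (SSQM$^{\neq}$), a point that cannot be improved by any step $\alpha(\chi_u-\chi_v)$ is within $(n-1)(\alpha-1)$ of a minimizer in every coordinate.
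- **Quasi L-proximity** [10, Th. 6.6]. Under semistrict quasi-submodularity and invariance along $\mathbf 1$, the same bound holds for the steps $\alpha\chi_X$.
- **Local exchange** [10, Th. 3.26]. If the effective domain satisfies (Q-EXC$_{\rm w}$), each of the conditions (SSQM) and (SSQM$_{\rm w}$) follows from its restriction to pairs at distance four.

The conditions are defined in Section 2.

The proximity theorems extend results of Hochbaum [2] and Iwata–Shigeno [3]. Each proof in [10] consists of two claims, and shows by induction that the function decreases at every unit step along a ray. The proofs in Moriguchi–Murota–Shioura [6] and in [9, Chapters 6, 7] follow the same plan.

The local exchange theorem has predecessors due to Dress–Wenzel [1], Murota (see [8, Th. 5.2.25]) and Shioura [13]. For (SSQM), the proof in [10] takes a minimal counterexample, finds an auxiliary element, and breaks ties by means of a three-way partition. For (SSQM$_{\rm w}$) it uses a separate induction and quotes the local exchange theorem for M-convex sets.

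Our aim is to simplify these proofs by means of two observations.

1. Call $z$ a *record* if it is the unique minimizer on the box spanned by $\mathbf 0$ and $z$. A record can be cut down to a smaller record. Two cuts turn a distant record into an improving step of length $\alpha$, so no induction along a ray is needed.
2. Along a greedy path, the sign of the best move in each coordinate is nondecreasing. Directing the path at a minimizer proves the local exchange theorem with no minimal counterexample, no auxiliary element, and no appeal to the theorem for sets.

The proofs use no outside result. Remarks 3.4, 4.3 and 5.3 say which of their ingredients come from earlier work.

Section 2 contains the definitions. Section 3 proves the local exchange theorem. Sections 4 and 5, which do not depend on Section 3, prove the proximity theorems.

## 2 Preliminaries on Quasi M-convexity/L-convexity

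### 2.1 Definitions and Notation

Let $V$ be a set of $n\ge1$ elements. We write $\chi_X$ for the characteristic vector of $X\subseteq V$, and put $\chi_u=\chi_{\{u\}}$ and $\mathbf 1=\chi_V$. For $x\in\mathbf Z^V$, the sets of coordinates where $x$ is positive and negative are $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$, and $x(V)$ is the sum of the coordinates.

The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum. We put
$$[a,b]=\{x\in\mathbf Z^V\mid a\le x\le b\},\qquad I(x,y)=[x\wedge y,\ x\vee y].$$

All functions map $\mathbf Z^V$ to $\mathbf R\cup\{+\infty\}$, and $\mathrm{dom}\,f$ is the set where $f$ is finite. The indicator function $\delta_B$ is $0$ on $B$ and $+\infty$ elsewhere. We use $\mathrm{sgn}\,0=0$, $\mathrm{sgn}(\pm\infty)=\pm1$ and $\min\emptyset=+\infty$.

### 2.2 Quasi M-convex Functions

For $x,y\in\mathrm{dom}\,f$, $u\in\mathrm{supp}^+(x-y)$ and $v\in\mathrm{supp}^-(x-y)$, consider the inequality
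$$\mathrm{sgn}\big(f(x-\chi_u+\chi_v)-f(x)\big)+\mathrm{sgn}\big(f(y+\chi_u-\chi_v)-f(y)\big)\le0. \tag{2.1}$$
It says that if either difference is positive, then the other is negative. The conditions of [10] can be written as follows.

**(SSQM)** For all $x,y\in\mathrm{dom}\,f$ and all $u\in\mathrm{supp}^+(x-y)$, some $v\in\mathrm{supp}^-(x-y)$ satisfies (2.1).

**(SSQM$_{\rm w}$)** For all distinct $x,y\in\mathrm{dom}\,f$, some $u\in\mathrm{supp}^+(x-y)$ and $v\in\mathrm{supp}^-(x-y)$ satisfy (2.1).

Requiring these only when $\|x-y\|_1=4$ gives **(SSQM-loc)** and **(SSQM$_{\rm w}$-loc)**. Requiring (SSQM) only when $f(x)\ne f(y)$ gives **(SSQM$^{\neq}$)**. For a set $B\subseteq\mathbf Z^V$ we use the following condition.

**(Q-EXC$_{\rm w}$)** For all distinct $x,y\in B$, there are $u\in\mathrm{supp}^+(x-y)$ and $v\in\mathrm{supp}^-(x-y)$ such that $B$ contains $x-\chi_u+\chi_v$ or $y+\chi_u-\chi_v$.

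Each of these conditions is preserved by translation. It is preserved by the *reflection* $f\mapsto f(-\,\cdot)$, $B\mapsto -B$, as one sees by replacing $(x,y)$ with $(-y,-x)$. It is also preserved by restriction to an interval, since both exchanged points lie in $I(x,y)$.

### 2.3 Quasi L-convex Functions

Semistrict quasi-submodularity, which goes back to Milgrom–Shannon [5], has the same form.

**(SSQSB)** For all $p,q\in\mathrm{dom}\,g$,
$$\mathrm{sgn}\big(g(p\wedge q)-g(p)\big)+\mathrm{sgn}\big(g(p\vee q)-g(q)\big)\le0.$$

In [10] the condition is stated for all $p,q\in\mathbf Z^V$. We need it only on $\mathrm{dom}\,g$. The second condition is (TRF) of [10] with $r=0$.

**(TRF$_0$)** $g(p+\mathbf 1)=g(p)$ for all $p\in\mathbf Z^V$.

### 2.4 Records

Let $f$ be any function with $\mathbf 0\in\mathrm{dom}\,f$. We call $z\in\mathbf Z^V$ a *record* of $f$ if
$$f(z)<f(y)\qquad(\forall y\in I(\mathbf 0,z)\setminus\{z\}).$$
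Thus $\mathbf 0$ is a record, and every other record satisfies $f(z)<f(\mathbf 0)$.

**Lemma 2.1.** *On any finite interval $J$ containing $\mathbf 0$, the minimum of $f$ is attained at a record.*

*Proof.* Take a minimizer $z$ over $J$ with least $\|z\|_1$. Every other point of $I(\mathbf 0,z)$ lies in $J$ and has smaller norm, so it has a larger value. □

## 3 Local Exchange Properties of Quasi M-convex Functions

### 3.1 Greedy Paths

The points one step from $y$ toward $z$ form the set $N(y,z)=\bigcup_{u\in V}N_u(y,z)$, where
$$N_u(y,z)=\{y+\chi_u-\chi_v\mid v\in\mathrm{supp}^-(z-y)\}\quad\text{if } y(u)<z(u),$$
and $N_u(y,z)=\emptyset$ otherwise. Note that $N(y,z')\subseteq N(y,z)$ for $z'\in I(y,z)$.

A *greedy path* from $y$ to $z$ is a sequence $y=y_0,y_1,\dots,y_k=z$ in $\mathrm{dom}\,f$ in which each $y_{i+1}$ minimizes $f$ over $N(y_i,z)$.

**Lemma 3.1.** *If $\mathrm{dom}\,f$ satisfies* (Q-EXC$_{\rm w}$)*, there is a greedy path from any $y\in\mathrm{dom}\,f$ to any $z\in\mathrm{dom}\,f$.*

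*Proof.* Each step reduces the $\ell_1$-distance to $z$, so it suffices to show that $N(y,z)$ meets $\mathrm{dom}\,f$ when $y\neq z$. Let $z'$ be a point of $(I(y,z)\cap\mathrm{dom}\,f)\setminus\{y\}$ nearest to $y$. By (Q-EXC$_{\rm w}$), some point of $\mathrm{dom}\,f$ lies in $N(y,z')\subseteq N(y,z)$ or in $N(z',y)$. In the second case that point is $y$, by the choice of $z'$, and hence $z'\in N(y,z)$. □

For a greedy path and $0\le i<k$, put
$$s_i(u)=\mathrm{sgn}\Big(\min_{w\in N_u(y_i,z)}f(w)-f(y_i)\Big),\qquad s_i=\min_{u\in V}s_i(u)=\mathrm{sgn}\big(f(y_{i+1})-f(y_i)\big).$$

**Lemma 3.2.** *The following hold along any greedy path.*

(i) *Under* (SSQM-loc)*, $s_i(u)$ is nondecreasing in $i$ for each $u\in V$, and hence so is $s_i$.*

(ii) *Under* (SSQM$_{\rm w}$-loc)*, $s_i$ is nondecreasing in $i$.*

*Proof.* Let $1\le i<k$ and $w\in N(y_i,z)\cap\mathrm{dom}\,f$. Then $w$ is two steps from $y_{i-1}$ toward $z$, so $\|w-y_{i-1}\|_1=4$. Suppose that $u,v$ satisfy (2.1) for the pair $(w,y_{i-1})$, and put
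$$a=y_{i-1}+\chi_u-\chi_v\in N_u(y_{i-1},z),\qquad b=w-\chi_u+\chi_v\in N(y_{i-1},z).$$
Since the path is greedy, $f(b)\ge f(y_i)$. Therefore
$$s_{i-1}(u)\le\mathrm{sgn}\big(f(a)-f(y_{i-1})\big)\le\mathrm{sgn}\big(f(w)-f(b)\big)\le\mathrm{sgn}\big(f(w)-f(y_i)\big).\tag{3.1}$$

(i): We may assume $s_i(u)\le0$. Let $w$ attain the minimum that defines $s_i(u)$. Then $u\in\mathrm{supp}^+(w-y_{i-1})$, so (SSQM-loc) gives (3.1) for this $u$.

(ii): Take $w=y_{i+1}$. Then (3.1) holds for some $u$, and so $s_{i-1}\le s_{i-1}(u)\le s_i$. □

### 3.2 The Local Exchange Theorem

**Theorem 3.3** ([10, Th. 3.26]). *Suppose that $\mathrm{dom}\,f$ satisfies* (Q-EXC$_{\rm w}$)*.*

(i) *$f$ satisfies* (SSQM) *if and only if it satisfies* (SSQM-loc)*.*

(ii) *$f$ satisfies* (SSQM$_{\rm w}$) *if and only if it satisfies* (SSQM$_{\rm w}$-loc)*.*

*Proof.* Only the "if" parts need proof. Fix distinct $x,y\in\mathrm{dom}\,f$ and restrict $f$ to $I(x,y)$, so that $\mathrm{dom}\,f$ is finite.

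(i): Suppose that, for some $u\in\mathrm{supp}^+(x-y)$, no $v\in\mathrm{supp}^-(x-y)$ satisfies (2.1). Then, for each such $v$, the two differences in (2.1) are nonnegative and not both zero. Put $p(v)=1$ if the first is zero and $p(v)=-1$ if the second is zero. Let all other coordinates of $p$ be $0$.

Define $F(w)=f(w)+\varepsilon\langle p,w\rangle$, with $\varepsilon>0$ so small that every strict inequality between values of $f$ is preserved. Then
$$F(x-\chi_u+\chi_v)>F(x),\quad F(y+\chi_u-\chi_v)>F(y)\qquad(\forall v\in\mathrm{supp}^-(x-y)).\tag{3.2}$$
Moreover, $F$ satisfies (SSQM-loc): in any instance of (2.1), a negative difference stays negative, and two zero differences become opposite numbers.

Let $z$ minimize $F$. Since $y(u)<x(u)$, we have $z(u)>y(u)$ or $z(u)<x(u)$. By reflection we may assume the former. Take a greedy path for $F$ from $y$ to $z$, and apply Lemma 3.2 (i).

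The path ends at a minimizer, so $s_{k-1}\le0$, and hence $s_i\le0$ for all $i$. Some step increases the coordinate $u$, and at that step $s_i(u)=s_i\le0$. Hence $s_0(u)\le0$, which contradicts (3.2).

(ii): If a step from $x$ toward $y$, or from $y$ toward $x$, decreases $f$, then (2.1) holds for that step. Assume that there is no such step. A greedy path starting at $x$ or $y$ then has $s_0\ge0$, so $f$ never decreases along it, by Lemma 3.2 (ii). By Lemma 3.1, both $x$ and $y$ belong to $M=\arg\min f$.

We apply (i) to $\delta_M$. A greedy path between two points of $M$ also has $s_0\ge 0$, so $f$ is nondecreasing along it and the path stays in $M$. Thus $M$ satisfies (Q-EXC$_{\rm w}$).

Next, let $x',y'\in M$ be at distance four, and take $u,v$ from (SSQM$_{\rm w}$-loc). Neither difference in (2.1) is negative, so both exchanged points lie in $M$. Write $x'-y'=\chi_u+\chi_{u'}-\chi_v-\chi_{v'}$. The pair $u',v'$ produces the same two exchanged points, so $\delta_M$ satisfies (SSQM-loc).

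By (i), there are $u\in\mathrm{supp}^+(x-y)$ and $v\in\mathrm{supp}^-(x-y)$ such that $x-\chi_u+\chi_v$ and $y+\chi_u-\chi_v$ lie in $M$. For these, both differences in (2.1) vanish. □

**Remark 3.4.** Greedy paths, the fact that they do not descend from a local minimum, and the passage to the set of minimizers all appear in the proof of [10, Th. 3.26 (ii)]. Linear perturbation and the use of a best exchange, as in (3.1), come from Murota's proof for valuated matroids [8, Th. 5.2.25]; see also [11, Section 4]. That proof, like that of [10, Th. 3.26 (i)], shortens a minimal counterexample by an exchange that must leave $u$ in the support of the difference. We instead follow the signs $s_i(u)$ to a minimizer. No special exchange has to be found, and the single inequality (3.1) serves both parts. □

## 4 Minimization of Quasi M-convex Functions

The next lemma cuts a record down to one with at most one positive coordinate, or at most one negative coordinate.

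**Lemma 4.1.** *Let $f$ satisfy* (SSQM$^{\neq}$) *with $\mathbf 0\in\mathrm{dom}\,f$. Let $z$ be a record, $u\in V$ and $k\in\mathbf Z$.*

(i) *$z(V)=0$.*

(ii) *If $0\le k\le z(u)$, then $[z\wedge\mathbf 0,\ k\chi_u]$ contains a record $y$ with $y(u)=k$.*

(iii) *If $z(u)\le k\le0$, then $[k\chi_u,\ z\vee\mathbf 0]$ contains a record $y$ with $y(u)=k$.*

*Proof.* Let $y\in I(\mathbf 0,z)\cap\mathrm{dom}\,f$ and $t\in\mathrm{supp}^+(z-y)$. Since $z$ is a record, $f(y)>f(z)$, and every step from $z$ toward $y$ increases $f$. Hence (SSQM$^{\neq}$) gives
$$f(y+\chi_t-\chi_v)<f(y)\quad\text{for some } v\in\mathrm{supp}^-(z-y).\tag{4.1}$$

(i): If $z(V)\neq 0$, we may assume $z(V)>0$ by reflection. Let $y$ minimize $f$ over the points of $I(\mathbf 0,z)$ with coordinate sum zero. Then $\mathrm{supp}^+(z-y)\ne\emptyset$, and (4.1) contradicts the choice of $y$.

(ii): By Lemma 2.1, some record $y$ minimizes $f$ over $J=[z\wedge\mathbf 0,\ k\chi_u]\subseteq I(\mathbf 0,z)$. If $y(u)<k$, apply (4.1) with $t=u$. Since $y(v)>z(v)$, the better point $y+\chi_u-\chi_v$ lies in $J$, a contradiction.

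(iii): This is (ii) after reflection. □

**Theorem 4.2** ([10, Th. 4.6]). *Let $f$ satisfy* (SSQM$^{\neq}$)*, let $\alpha$ be a positive integer, and let $x_\alpha\in\mathrm{dom}\,f$ satisfy*
$$f(x_\alpha)\le f(x_\alpha+\alpha(\chi_u-\chi_v))\qquad(\forall u,v\in V).\tag{4.2}$$
*Then $f$ has a minimizer $x_*$ with $\|x_*-x_\alpha\|_\infty\le(n-1)(\alpha-1)$.*

*Proof.* Translate so that $x_\alpha=\mathbf 0$. It suffices to show that every record $z$ has $\|z\|_\infty\le(n-1)(\alpha-1)$. Then there are finitely many records, and the best of them is a global minimizer, by Lemma 2.1 applied to the intervals $I(\mathbf 0,x)$.

Suppose that a record $z$ violates the bound. By reflection we may assume $z(u)>(n-1)(\alpha-1)$ for some $u$. Lemma 4.1 (ii) gives a record $y$ with $y\vee\mathbf 0=z(u)\chi_u$. The other $n-1$ coordinates of $y$ sum to $-z(u)$ by Lemma 4.1 (i), so $y(v)\le-\alpha$ for some $v$.

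Lemma 4.1 (iii), applied to $y$ and $v$, now gives a record $y'\in[-\alpha\chi_v,\ z(u)\chi_u]$ with $y'(v)=-\alpha$. Since $y'(V)=0$, we have $y'=\alpha(\chi_u-\chi_v)$. As a nonzero record, it satisfies $f(y')<f(\mathbf 0)$, contrary to (4.2). □

**Remark 4.3.** Choosing a good point nearest to $x_\alpha$, the exchange (4.1), and the final counting are taken from [10], whose Claim 1 corresponds to Lemma 4.1 (ii) with $k=z(u)$. The additional observation is that the resulting point can be chosen to be a record again. The lemma can then be reused, which replaces Claim 2 of that proof and its induction. □

**Remark 4.4.** Lemma 4.1 (i) is proved directly because (SSQM$^{\neq}$) does not force $x(V)$ to be constant on $\mathrm{dom}\,f$. An example is $f(1,0)=1$, $f(0,1)=f(0,2)=0$, with $f=+\infty$ elsewhere. Note also that the analogue of Theorem 4.2 for semistrictly quasi M$^\natural$-convex functions is false [12, Example 2.18]. □

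**Remark 4.5.** For $\alpha=1$, Theorem 4.2 says that a local minimizer is global. In [10, Th. 4.2 (ii)] this is shown under a weaker hypothesis: (2.1) holds for some $u,v$ whenever $f(x)\ne f(y)$. Records give that version as well. If $\mathbf 0\in\mathrm{dom}\,f$ is not a minimizer, there is a record $z\ne\mathbf 0$ by Lemma 2.1, and (2.1) for the pair $(z,\mathbf 0)$ forces $f(\chi_u-\chi_v)<f(\mathbf 0)$. □

## 5 Minimization of Quasi L-convex Functions

Here the smaller record is given by a formula.

**Lemma 5.1.** *Let $g$ satisfy* (SSQSB) *and* (TRF$_0$) *with $\mathbf 0\in\mathrm{dom}\,g$. If $z\ge\mathbf 0$ is a record and $t\ge0$ is an integer, then $z_t=(z-t\mathbf 1)\vee\mathbf 0$ is a record.*

*Proof.* We may assume $z_t\neq\mathbf 0$. Let $y\in[\mathbf 0,z_t]\cap\mathrm{dom}\,g$ with $y\ne z_t$, and put $q=y+t\mathbf 1$. Then $t\mathbf 1\le q\le z\vee t\mathbf 1$ and $q\neq z\vee t\mathbf 1$. Hence
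$$z\wedge q\in[\mathbf 0,z]\setminus\{z\},\qquad z\vee q=z_t+t\mathbf 1.$$
Since $z$ is a record, $g(z\wedge q)>g(z)$. By (SSQSB) we get $g(z\vee q)<g(q)$, that is, $g(z_t)<g(y)$. The case $y=\mathbf 0$ shows that $g(z_t)$ is finite, so the inequality also holds for $y\notin\mathrm{dom}\,g$. □

**Theorem 5.2** ([10, Th. 6.6]). *Let $g$ satisfy* (SSQSB) *and* (TRF$_0$)*, let $\alpha$ be a positive integer, and let $p_\alpha\in\mathrm{dom}\,g$ satisfy*
$$g(p_\alpha)\le g(p_\alpha+\alpha\chi_X)\qquad(\forall X\subseteq V).\tag{5.1}$$
*Then $g$ has a minimizer $q_*$ with $p_\alpha\le q_*\le p_\alpha+(n-1)(\alpha-1)\mathbf 1$.*

*Proof.* Translate so that $p_\alpha=\mathbf 0$. By (TRF$_0$), every value of $g$ is taken at some $q\ge\mathbf 0$, and by Lemma 2.1 some record in $[\mathbf 0,q]$ is at least as good. It therefore suffices to show that every record $z\ge\mathbf 0$ lies in the finite interval $[\mathbf 0,(n-1)(\alpha-1)\mathbf 1]$.

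The least coordinate of $z$ is $0$, since otherwise $z-\mathbf 1\in[\mathbf 0,z]$ would have the same value as $z$. Suppose that the largest coordinate exceeds $(n-1)(\alpha-1)$. Then two consecutive entries in the sorted list of coordinates differ by at least $\alpha$. Let $t$ be the smaller of the two.

By Lemma 5.1, $y=z_t$ is a nonzero record, and all its positive coordinates are at least $\alpha$. With $X=\mathrm{supp}^+(y)$ we have
$$\alpha\mathbf 1\wedge y=\alpha\chi_X,\qquad \alpha\mathbf 1\vee y=(y-\alpha\chi_X)+\alpha\mathbf 1.$$
Since $y-\alpha\chi_X\in[\mathbf 0,y]\setminus\{y\}$, it follows that $g(\alpha\mathbf 1\vee y)>g(y)$. Now (SSQSB) gives $g(\alpha\chi_X)<g(\alpha\mathbf 1)=g(\mathbf 0)$, contrary to (5.1). □

**Remark 5.3.** The choice of a minimal nonnegative point, and the plan of bounding the gaps between its coordinates, come from [10] (cf. [3]). There the point is decomposed along a chain of sets, and two inductive claims are derived from [10, Lemma 6.1]. The two applications of (SSQSB) above replace that lemma and both claims.

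Lemma 5.1 is in the spirit of the distance analysis of steepest descent by Kolmogorov–Shioura [4]. Moving a distant point back by a whole step of length $\alpha$ is also a feature of the proximity proofs in [7, 14], which concern classes defined by inequalities between sums of function values. □

**Remark 5.4.** For $\alpha=1$, Theorem 5.2 is again a local optimality criterion. Its version in [10, Th. 6.2 (ii)] needs, besides (TRF$_0$), only that
$$\min\{g(p\wedge q),g(p\vee q)\}<\max\{g(p),g(q)\}\qquad(p,q\in\mathrm{dom}\,g,\ g(p)\ne g(q)).$$
Indeed, if $\mathbf 0\in\mathrm{dom}\,g$ is not a minimizer, take $z\ge\mathbf 0$ of least $\ell_1$-norm with $g(z)<g(\mathbf 0)$. Then $g(z\vee\mathbf 1)=g((z-\mathbf 1)\vee\mathbf 0)\ge g(\mathbf 0)$. The inequality for the pair $(z,\mathbf 1)$ therefore gives $g(\chi_X)<g(\mathbf 0)$ with $X=\mathrm{supp}^+(z)$. □
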